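\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Spectral User Profiling via a Two-Term Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral profiling places the users of a recommendation service in a low-dimensional space, by means of the leading eigenvectors of a sparse matrix of observations. Tomozei and Massouli\'e proved that if $N$ users fall into a fixed number of classes, then of the order of $\log N$ observations per user suffice for almost all profiles to gather around points determined by the classes. We give a simpler proof of their theorem. Specifically:
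\begin{enumerate}[i)]
\item We prove it in full, with the error rate of the original proof, from Markov's inequality and textbook linear algebra. The noise is controlled by the recurrence $Z_j\le\omega Z_{j-1}+2\omega^2Z_{j-2}$ for a weighted count of walks, where $\omega$ is the degree parameter. No theorem on random graphs or random matrices is used.
\item The same argument covers rectangular rating matrices, and in both settings it only requires $\omega/\sqrt{\log N}\to\infty$.
\end{enumerate}
\end{abstract}

\section{Introduction}
\label{sec:intro}
A recommendation service sees very few of the opinions of each user, and from these it must work out which users resemble one another. Tomozei and Massouli\'e~\cite{tm} analysed a spectral solution to this problem. In their model, $N$ users belong to a fixed number of hidden classes, and one observes a random similarity graph with average degree of order $\omega$. The {\em profile} of a user consists of her coordinates in the leading eigenvectors of the adjacency matrix $A$. Their main theorem~\cite[Theorem~1]{tm} says that when $\omega\ge C\log N$, almost every profile is close to a point that depends only on the class of the user.

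The informative eigenvalues of $\E A$ are of order $\omega$, so the difficulty is to show that
\begin{equation}
\label{eq:goal}
\|A-\E A\|=o(\omega)
\end{equation}
with high probability. For $\omega$ of order $\log N$, the matrix Bernstein inequality falls just short of this. The proofs known to us go through the sharp bound $O(\sqrt\omega)$, and most of their work goes into that bound. We prove~\eqref{eq:goal} directly, from two observations about the walks that appear in the expansion of $\E\Tr(A-\E A)^{2m}$:
\begin{itemize}
\item In a walk that contributes, at least half of the steps repeat an edge. This is classical.
\item Naming a repeated edge and its direction names {\em two} consecutive vertices of the walk. Hence a repeated step, unless it is an immediate return, can be chosen together with the step before it in only $4m$ ways.
\end{itemize}
The second observation gives a two-term recurrence. Solving it gives $\|A-\E A\|=O(\sqrt\omega\,(\log N)^{1/4})$, which is enough.

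Section~\ref{sec:rwork} compares this argument with earlier ones. Section~\ref{sec:theory} states the theorem, derives it from two lemmas, and then does the same for its rectangular version~\cite[Theorem~2]{tm}. The lemmas are proved in Appendices~\ref{app:noise} and~\ref{app:pert}. The distributed algorithm in the second half of~\cite{tm} is an independent contribution, which we do not revisit.

\section{Related Work}
\label{sec:rwork}
Tomozei and Massouli\'e~\cite{tm} bound the noise by a convex-order coupling with an Erd\H os--R\'enyi graph, to which they apply results of Feige and Ofek~\cite{fo}. Those results rest on the method of Kahn and Szemer\'edi~\cite{fks}: one discretises the sphere, separates light and heavy pairs of coordinates, and controls the heavy pairs through degree and discrepancy estimates. Lei and Rinaldo~\cite{lr} carry out this method directly for block models. We keep the outline shared by these papers (a noise bound, then perturbation, then averaging over users) and replace its first and hardest part. Our perturbation step is the standard residual argument behind the theorem of Davis and Kahan~\cite{dk}, and we claim no novelty for it.

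Bandeira and van Handel~\cite{bvh} give a much shorter route to the bound $O(\sqrt\omega+\sqrt{\log N})$; see~\cite{lvy} for refinements and~\cite{llv} for the application to block models. After symmetrising the entries, they group closed walks by shape and compare the resulting sum with a moment of a smaller Gaussian matrix. That moment is estimated by Slepian's lemma and Gaussian concentration. We start from the same trace expansion but bound it on the spot, with no symmetrisation, shapes, comparison matrix or Gaussian theory.

More recently, Bandeira et al.~\cite{fock} derive matrix concentration inequalities by representing expected traces through creation and annihilation operators on Fock spaces. The preprint~\cite{twosided} treats matrices with independent entries by working with orthonormal polynomials in those entries. These methods replace the counting of walks by the construction of deterministic operators, whose norms must then be estimated. They aim at far more general and precise statements than~\eqref{eq:goal}. For the present theorem, one scalar sequence does the job.

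Bounding a norm by counting closed walks goes back to F\"uredi and Koml\'os~\cite{fk}. Their encoding, as refined by Vu~\cite{vu}, requires $\omega$ to be at least of order $(\log N)^4$. Assigning a factor to each step of a walk is also an established device; see for instance Kothari and Xu~\cite{kx}. A loss of $(\log N)^{1/4}$, as in our bound, already appears in Seginer's estimate~\cite{seginer} for randomly signed matrices. What we contribute is the recurrence of Appendix~\ref{app:noise}, which we have not seen elsewhere. The inequality that it proves is not new, since it follows, up to the constant, from the sharper results of~\cite{bvh,lvy}.

Finally, the matrix Bernstein inequality~\cite{tropp} gives the bound $O(\sqrt{\omega\log N}+\log N)$. At $\omega=C\log N$ this is of order $\omega$ for every fixed $C$, so it does not yield the theorem.

\section{Spectral Recovery of the Classes}
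\label{sec:theory}
We treat similarities between users first, and ratings of items afterwards. Table~\ref{tab:not} lists our notation, which mostly follows~\cite{tm}. Logarithms are natural, and limits are taken as $N\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{.62\textwidth}}
$x'$, $A'$ & Transposes \\
$\|x\|$, $\|A\|$ & Euclidean norm and the associated operator norm \\
$\|y\|_\alpha$ & The weighted norm $(\sum_k\alpha_k y(k)^2)^{1/2}$ \\
$\diag(\alpha)$ & Diagonal matrix with entries $\alpha_1,\dots,\alpha_K$ \\
$k(u)$ & Class of user $u$
\end{tabular}
\caption{Notation}
\label{tab:not}
\end{table}

\subsection{Profiling from Similarities}

\subsubsection{Statistical Model}
There are $K$ classes, and class $k$ contains $\alpha_kN$ of the $N$ users, with $\alpha_k>0$. Let $B=(b_{k\ell})$ be a symmetric $K\times K$ matrix with entries in $[0,1]$, and let $p=\omega/N\le1$. The observed matrix $A$ is symmetric with zero diagonal. Its entries $A_{uv}$, $u<v$, are independent Bernoulli variables with means $p\,b_{k(u)k(v)}$.

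List the eigenvalues of $A$ by decreasing absolute value, and let $x_1,\dots,x_L$ be orthonormal eigenvectors for the first $L$ of them. The profile of user $u$ is $\sqrt N z_u'$, where
\[
z_u'=(x_1(u),\dots,x_L(u)).
\]

\subsubsection{Scaling Assumptions}
Only $\omega$ varies with $N$; the parameters $K$, $L$, $\alpha$ and $B$ are fixed. In~\cite{tm} it is also assumed that $\omega=o(N)$, which we shall not need.

\subsubsection{Recovery Theorem}
The matrix $M=B\diag(\alpha)$ is similar to the symmetric matrix $\diag(\alpha)^{1/2}B\diag(\alpha)^{1/2}$. It is therefore diagonalisable with real eigenvalues, which we number so that $|\mu_1|\ge\dots\ge|\mu_K|$. Let $y_\ell$ be an eigenvector for $\mu_\ell$ with $\|y_\ell\|_\alpha=1$, and attach to class $k$ the point
\[
t_k'=(y_1(k),\dots,y_L(k)).
\]
The hypotheses of~\cite{tm} are the following:
\begin{subequations}
\label{C}
\begin{align}
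\label{C1} &L\le\rank(M).\\
\label{C2} &|\mu_\ell|\ne|\mu_k|\text{ whenever $\ell\le L$ and $k\ne\ell$.}\\
\label{C3} &\text{The points $t_1,\dots,t_K$ are distinct.}\\
\label{C4} &\omega\ge C\log N\text{ for some constant $C>0$.}
\end{align}
\end{subequations}
Eigenvectors are only determined up to sign. As is implicit in~\cite{tm}, we choose the signs so that $\sum_u x_\ell(u)y_\ell(k(u))\ge0$. This choice has no effect on distances between profiles. Put
\[
\eta=\frac{\lceil\log N\rceil^{1/4}}{\sqrt\omega}.
\]
Under~\eqref{C4} we have $\eta=O(\omega^{-1/4})$, and in particular $\eta\to0$.

\begin{theorem}[Tomozei and Massouli\'e]
\label{thm:main}
Assume~\eqref{C}. With probability $1-o(1)$, all but $o(N)$ users $u$ satisfy $\|\sqrt Nz_u-t_{k(u)}\|=o(1)$. More precisely, there is a constant $c=c(B,\alpha,L)$ such that for large $N$, with probability at least $1-1/N$,
\begin{equation}
\label{eq:mse}
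\frac1N\sum_u\|\sqrt Nz_u-t_{k(u)}\|^2\le c\,\eta^2 .
\end{equation}
\end{theorem}

The right-hand side of~\eqref{eq:mse} is $O(\omega^{-1/2})$, which is the rate reached in~\cite{tm}. Condition~\eqref{C4} enters only through $\eta\to0$. Any $C>0$ will thus do, and so will any $\omega$ with $\omega/\sqrt{\log N}\to\infty$. Condition~\eqref{C3} is not used in the proof; its role is to make the limiting points identify the classes.

\begin{remark}
\label{rem:tie}
In~\cite{tm}, condition~\eqref{C2} is worded as distinctness of the $L$ largest absolute values. We have made explicit that it also excludes $|\mu_L|=|\mu_{L+1}|$. This is what determines $y_L$ up to sign, and the proof of~\cite[Lemma~3]{tm} divides by the corresponding gap. The statement is false otherwise. Indeed, take $K=2$, $B=I$, equal classes, $L=1$ and $y_1'=(1,-1)$. Then $A$ is block diagonal, so it has a leading eigenvector that vanishes on a whole class.
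\end{remark}

The proof uses two lemmas. The first contains all of the probability.

\begin{lemma}
\label{lemma:noise}
Let $Q$ be a symmetric $N\times N$ random matrix, $N\ge2$, whose entries $(Q_{uv})_{u\le v}$ are independent, with $\E Q_{uv}=0$, $|Q_{uv}|\le1$ and $\E Q_{uv}^2\le p=\omega/N\le1$. Let $m=\lceil\log N\rceil$ and suppose that $\omega\ge2\sqrt m$. Then, with probability at least $1-1/N$,
\[
\|Q\|\le8\,m^{1/4}\sqrt\omega .
\]
\end{lemma}

The second is deterministic. Define the $N\times N$ block matrix
\[
\bar H=\frac1N\,\bigl(b_{k(u)k(v)}\bigr)_{u,v},
\]
and let $\delta>0$ be the least distance between two distinct elements of the set $\{0,\pm\mu_1,\dots,\pm\mu_K\}$. Note that $\delta$ does not depend on $N$.

\begin{lemma}
\label{lemma:pert}
Assume~\eqref{C1} and~\eqref{C2}. Let $H$ be any symmetric matrix with $\|H-\bar H\|\le\varepsilon$, and form the vectors $z_u$ from the eigenvectors of $H$, ordered and signed as above. Then
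\[
\frac1N\sum_u\|\sqrt Nz_u-t_{k(u)}\|^2\le\frac{8L\,\varepsilon^2}{\delta^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $N$ we have $\eta^2\le1/2$, so Lemma~\ref{lemma:noise} applies to $Q=A-\E A$. The matrix $\omega\bar H-\E A$ is diagonal with entries in $[0,p]$. Hence, with probability at least $1-1/N$,
\[
\|A/\omega-\bar H\|\le8\eta+1/N\le9\eta .
\]
Lemma~\ref{lemma:pert} with $H=A/\omega$ now gives~\eqref{eq:mse}. By~\eqref{eq:mse}, at most $c\eta N$ users have $\|\sqrt Nz_u-t_{k(u)}\|>\sqrt\eta$. Since $\eta\to0$, the theorem follows.
\end{proof}

\subsection{Application: Profiling from Ratings}

\subsubsection{Statistical Model}
Keep the classes of users, and add $F=\gamma N$ items, with $\gamma\in(0,1]$ fixed. The items form $K'$ classes of fixed proportions $\beta_1,\dots,\beta_{K'}$, and $k'(i)$ denotes the class of item $i$. Let $R=(r_{kk'})$ be a fixed $K\times K'$ matrix with entries in $[0,1]$. The $N\times F$ rating matrix $S$ has independent Bernoulli entries $S_{ui}$ with means $p\,r_{k(u)k'(i)}$. Profiles are now formed from the $L$ leading left singular vectors of $S$.

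\subsubsection{Recovery Theorem}
Set $B=R\diag(\beta)R'$, and define $M$, $t_k$ and $\bar H$ from this $B$ as before. In~\cite{tm}, these $M$ and $t_k$ are called $G$ and $\chi_k$.

\begin{theorem}[Tomozei and Massouli\'e]
\label{thm:rect}
Assume~\eqref{C} in the rating model. With probability $1-o(1)$, all but $o(N)$ users $u$ satisfy $\|\sqrt Nz_u-t_{k(u)}\|=o(1)$.
\end{theorem}

\begin{proof}
Write $\bar S=\E S$ and $W=S-\bar S$. The symmetric matrix $\left[\begin{smallmatrix}0&W\\W'&0\end{smallmatrix}\right]$ has norm $\|W\|$. Lemma~\ref{lemma:noise}, applied to it in dimension $N+F$ with the same $p$, gives $\|W\|=O(\eta\omega)$ with probability at least $1-1/N$. The left singular vectors of $S$ are the eigenvectors of $H=SS'/(\gamma\omega^2)$. Multiplying out shows that $\bar S\bar S'=\gamma\omega^2\bar H$, and we have $\|\bar S\|\le p\sqrt{NF}\le\omega$. Therefore
\[
\|H-\bar H\|\le\frac{2\|\bar S\|\,\|W\|+\|W\|^2}{\gamma\omega^2}=O(\eta).
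\]
Lemma~\ref{lemma:pert} gives~\eqref{eq:mse} with another constant, and we finish as for Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}
Spectral profiling succeeds as soon as the norm of the noise is $o(\omega)$. We have shown that this follows from sorting walks according to when their last edge was first crossed. The price is a factor $(\log N)^{1/4}$ in the norm bound. It costs nothing in the two recovery theorems of~\cite{tm}, nor in the mean square error obtained there. To improve the right-hand side of~\eqref{eq:mse} to $O(1/\omega)$, one would insert into Lemma~\ref{lemma:pert} one of the sharp bounds discussed in Section~\ref{sec:rwork}.

\appendix

\section{Proof of Lemma~\ref{lemma:noise}}
\label{app:noise}
Put $\theta=\omega/(2\sqrt m)$, so that $p\le1\le\theta\le\omega$. A {\em walk} of length $j$ is any sequence $(u_0,\dots,u_j)$ in $\{1,\dots,N\}$. Its $i$-th step crosses the undirected edge $\{u_{i-1},u_i\}$, which may be a loop. Give a step weight $p$ if its edge is crossed for the first time, and weight $\theta$ otherwise. The weight of a walk is the product of the weights of its steps. Let $Z_j$ be the total weight of all walks of length $j$, so that $Z_0=N$ and $Z_1=N\omega$.

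For $2\le j\le2m$, sort the walks of length $j$ according to when their last edge was first crossed.
\begin{itemize}
\item {\em At step $j$.} Given $(u_0,\dots,u_{j-1})$, there are at most $N$ choices for $u_j$, and the last step weighs $p$. These walks contribute at most $\omega Z_{j-1}$.
\item {\em At step $j-1$.} Then $u_j=u_{j-2}$. Given $(u_0,\dots,u_{j-2})$, there are at most $N$ choices for $u_{j-1}$, and the last two steps together weigh $p\theta$. These walks contribute at most $\omega\theta Z_{j-2}\le\omega^2Z_{j-2}$.
\item {\em Earlier.} Given the walk $(u_0,\dots,u_{j-2})$, the pair $(u_{j-1},u_j)$ is one of its at most $2m$ edges, taken in one of two directions. The last two steps together weigh at most $\theta^2$. These walks contribute at most $4m\theta^2Z_{j-2}=\omega^2Z_{j-2}$.
\end{itemize}
Thus
\[
Z_j\le\omega Z_{j-1}+2\omega^2Z_{j-2},
\]
and by induction $Z_j\le N(2\omega)^j$ for all $j\le2m$.

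Now $\Tr Q^{2m}$ is the sum of $\prod_{i=1}^{2m}Q_{u_{i-1}u_i}$ over the walks of length $2m$ with $u_{2m}=u_0$. By independence, the expectation of such a product factorises over the distinct edges of the walk. It vanishes if some edge is crossed exactly once. Otherwise the walk has $f\le m$ distinct edges, and the expectation is at most $p^f$, because $|\E Q_{uv}^s|\le\E Q_{uv}^2\le p$ for $s\ge2$. The weight of such a walk is $p^f\theta^{2m-f}\ge p^f\theta^m$. Hence
\[
\E\|Q\|^{2m}\le\E\Tr Q^{2m}\le\theta^{-m}Z_{2m}\le N\,(8\omega\sqrt m)^m .
\]
By Markov's inequality, $\|Q\|^2>64\,\omega\sqrt m$ has probability at most $N8^{-m}\le Ne^{-2m}\le1/N$. \hfill$\Box$

\section{Proof of Lemma~\ref{lemma:pert}}
\label{app:pert}
For $y\in\R^K$, define $\hat y\in\R^N$ by $\hat y(u)=y(k(u))/\sqrt N$. Summing class by class gives $\|\hat y\|=\|y\|_\alpha$ and $\bar H\hat y=\widehat{My}$. The rows of $\bar H$ are constant on classes, so $\bar H$ vanishes on the orthogonal complement of $\{\hat y:y\in\R^K\}$. The eigenvalues of $\bar H$ are therefore $\mu_1,\dots,\mu_K$ together with $N-K$ zeros, and $\hat y_\ell$ is a unit eigenvector for $\mu_\ell$.

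Fix $\ell\le L$ and let $Hx_\ell=\lambda x_\ell$. By the Courant--Fischer formula for $X^2$, the $\ell$-th largest absolute value of an eigenvalue of a symmetric matrix $X$ equals
\[
\max_{\dim V=\ell}\ \min_{x\in V,\ \|x\|=1}\|Xx\| .
\]
Taking $X=H$ and $X=\bar H$ gives Weyl's inequality $\bigl||\lambda|-|\mu_\ell|\bigr|\le\varepsilon$. So $|\lambda-\mu|\le\varepsilon$ for some $\mu\in\{\mu_\ell,-\mu_\ell\}$, and
\[
\|(\bar H-\mu I)x_\ell\|\le\|(\bar H-H)x_\ell\|+|\lambda-\mu|\le2\varepsilon .
\]

Write $x_\ell=a\hat y_\ell+w$ with $w\perp\hat y_\ell$. Our choice of signs gives $0\le a\le1$. The orthogonal complement of $\hat y_\ell$ is invariant under $\bar H$. By~\eqref{C1} and~\eqref{C2}, no eigenvalue of $\bar H$ on that complement has absolute value $|\mu|$, so all of them are at distance at least $\delta$ from $\mu$. It follows that
\[
\delta\|w\|\le\|(\bar H-\mu I)w\|\le\|(\bar H-\mu I)x_\ell\|\le2\varepsilon ,
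\]
and hence
\[
\|x_\ell-\hat y_\ell\|^2=2(1-a)\le2(1-a^2)=2\|w\|^2\le8\varepsilon^2/\delta^2 .
\]
Summing over $\ell$ proves the lemma, since $\frac1N\sum_u\|\sqrt Nz_u-t_{k(u)}\|^2=\sum_{\ell=1}^L\|x_\ell-\hat y_\ell\|^2$. \hfill$\Box$

\end{document}
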